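# The Optimal Scaling Law of Stable Momentum Schedules in a Power-Law Random Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant heavy-ball momentum does not improve the data-scaling exponent of stochastic gradient descent (SGD) in power-law regression. Bordelon and Mori found numerically that *scheduled* momentum does improve it on hard tasks, and left the exponent open. We determine this exponent for stable schedules, meaning those whose expected loss stays bounded throughout training. The model has infinitely many Gaussian features with eigenvalues $k^{-b}$, target energies $k^{-a}$, label noise and a fixed batch size. Over all stable deterministic schedules of the learning rate and momentum, the best excess loss after $T$ steps is

$$T^{-(a-1)/\max(a,\,b_*)+o(1)},\qquad b_*=\frac{2b^2}{3b-1}.$$

The law for SGD has $b$ in place of $b_*<b$. Momentum therefore helps throughout the hard phase $a<b$, and it attains the minimax exponent exactly when $a\ge b_*$. The lower bound allows arbitrary real parameters, and shows that a larger exponent would require polynomially high loss spikes. The upper bound is an explicit schedule built from ramps with negative friction. We also find the optimal exponent when the horizon is unknown, for nonnegative learning rates and momentum parameters in $[0,1]$.

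## 1 Introduction

Learning rates are routinely scheduled, while momentum is usually held fixed. Solvable models let us ask how much is lost by this choice.

Bordelon and Mori [1] posed scheduling as an optimal control problem in a power-law random feature model. For SGD they obtained the loss exponent $(a-1)/\max(a,b)$. It is minimax optimal in the easy phase $a>b$. In the hard phase $a<b$, stability limits the integrated learning rate to $O(T)$ and the exponent falls short. When they also optimized the momentum numerically, the fitted exponent in the hard phase went up. They list its analytical value as an open problem.

It is not obvious that the gain survives as $T\to\infty$. Constant momentum raises the effective learning rate and the noise by the same factor, so any gain must come from variation in time. We show that it does survive, and find its size under a stability requirement.

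- We prove a **speed limit for every deterministic heavy-ball schedule**. If the expected loss stays bounded, the effective integrated learning rate is at most $T^{\theta}$ up to logarithms, where $\theta=\frac32-\frac1{2b}$.
- We construct a **stable schedule that attains this limit** up to $T^{o(1)}$. This gives the optimal exponent and moves the boundary of the hard phase from $a=b$ to $a=2b^2/(3b-1)$.
- We find the **optimal horizon-free exponent** for schedules with $\eta_t\ge0$ and $\beta_t\in[0,1]$. On sufficiently hard tasks it exceeds the exponent of stable SGD tuned to the horizon.

### 1.1 Related Works

Li et al. [2] also derived the optimal learning rate schedules of [1], and proved the corresponding last-iterate rates. For constant momentum, the known results on sample efficiency are negative [3, 4, 5, 6]. In particular, Wang et al. [5] show in the noisy power-law model that it enlarges the critical batch size and leaves the best data exponent unchanged. Our notion of stability is a finite-horizon form of their risk stability. Tradeoffs between speed and noise for constant parameters appear in [7]. Zhang et al. [8] obtain accelerated heavy-ball rates when the gradient noise is bounded independently of the iterate. That assumption fails in the present model, and their bound concerns only the final iterate.

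Larger exponents are available to other optimizers. Nesterov-type methods add a direct gradient term to the update and reach effective time $T^{2-1/b}$ [4, 9]. Methods with more memory go further on noiseless problems [10]. Our result places stable heavy ball strictly between SGD and the Nesterov-type methods, since $1<\theta<2-1/b$. We know of no earlier matching bounds for stable time-varying heavy ball in this model.

Several tools are borrowed. The construction uses Chebyshev steps in the recursive order of Lebedev and Finogenov [11], revisited in [12], and nests short steps between long ones as in [13]. Our ramp resembles the classical Jacobi schedules [14] with the sign of the friction reversed. The lower bound uses the log-determinant potential familiar from linear bandits [15].

## 2 Model and Test Loss Dynamics

### 2.1 Power-Law Features and Momentum Updates

We use the model of [1] at infinite width. Fix $a,b>1$, $\sigma>0$ and a batch size $m\ge1$. The features $\psi_k\sim\mathcal N(0,\lambda_k)$, $k\ge1$, are independent, and

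$$y=\sum_k w_k^*\psi_k+\sigma z,\qquad \lambda_k=k^{-b},\qquad \lambda_k(w_k^*)^2=k^{-a},$$

where $z\sim\mathcal N(0,1)$ is independent of the features. Starting from $w_0=0$ and $v_{-1}=0$, each step uses $m$ fresh samples:

$$g_t=\frac1m\sum_{\mu=1}^m\psi_{\mu,t}\,(y_{\mu,t}-w_t\cdot\psi_{\mu,t}),\qquad v_t=(1-\beta_t)v_{t-1}+\beta_tg_t,\qquad w_{t+1}=w_t+\eta_tv_t. \tag{1}$$

A *schedule* is a deterministic real sequence $(\eta_t,\beta_t)$. It may depend on the model parameters and, unless stated otherwise, on the horizon $T$. Write $\Delta_t=w^*-w_t$. The expected excess loss is $E_t=\sum_k\lambda_k\langle\Delta_{t,k}^2\rangle$, and the test loss is $L_t=E_t+\sigma^2$. Throughout,

$$\theta=\frac{3b-1}{2b},\qquad b_*=\frac b\theta=\frac{2b^2}{3b-1},\qquad\text{so that } 1<\theta<\min(b,3/2).$$

The positive constants $c,C$ may change from line to line. They depend only on fixed parameters, never on the horizon.

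### 2.2 Test Loss Dynamics

Unrolling (1) gives $w_t=\sum_{s<t}H_{ts}g_s$, where $H$ is a strictly lower triangular matrix indexed by $0,\dots,T$. Define the polynomials $p_t$, $q_{ts}$ and the *effective time* $\tau(H)$ by

$$p(\lambda)=(I+\lambda H)^{-1}\mathbf 1,\qquad q(\lambda)=(I+\lambda H)^{-1}H,\qquad \tau(H)=\max_t\sum_s|H_{ts}|.$$

For SGD with nonnegative steps, $\tau(H)$ is the integrated learning rate.

**Lemma 1.** *There are numbers $\Lambda_{s,k}\in[\sigma^2/m,\,2L_s]$ such that*

$$\lambda_k\langle\Delta_{t,k}^2\rangle=\underbrace{k^{-a}p_t(\lambda_k)^2}_{\text{bias}}+\underbrace{\sum_{s<t}\Lambda_{s,k}\,\lambda_k^2\,q_{ts}(\lambda_k)^2}_{\text{variance}}. \tag{2}$$

*Consequently, for every schedule,*

$$E_T\ge c\,T^{-(a-1)/a}\qquad\text{and}\qquad E_T\ge c\,(1+\tau(H))^{-(a-1)/b}. \tag{3}$$

*Proof.* Write $g_{s,k}=\lambda_k\Delta_{s,k}+\xi_{s,k}$. The $\xi_{s,k}$ are martingale differences in $s$, and Gaussian fourth moments give $\langle\xi_{s,k}^2\rangle=\lambda_k(L_s+\lambda_k\langle\Delta_{s,k}^2\rangle)/m$. Solving the linear dynamics gives $\Delta_{t,k}=p_t(\lambda_k)w_k^*-\sum_sq_{ts}(\lambda_k)\xi_{s,k}$, which proves (2).

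We have $1-p_T=\lambda\sum_sq_{Ts}$. By Cauchy–Schwarz, mode $k$ contributes at least

$$k^{-a}p_T^2+\frac{\sigma^2}{mT}(1-p_T)^2\ge\frac12\min\Big(k^{-a},\frac{\sigma^2}{mT}\Big).$$

Summing over $k$ gives the first bound. If $\lambda\tau(H)\le1/3$, the Neumann series gives $p_T(\lambda)\ge1/2$. Summing the bias over these modes gives the second. ∎

## 3 Optimal Control of Momentum

For SGD, [1] expresses stability as $\eta_t\le\eta_{\max}$. This cap is unsuitable for (1). With $\beta_t\in[0,1]$ and $0\le\eta_t\le\eta_{\max}$ it forces $\tau(H)\le\eta_{\max}T$, which excludes any gain. We constrain the loss instead.

Fix a constant $\bar E>E_0$. A schedule is **stable** if $E_t\le\bar E$ for all $t\le T$. The control problem is

$$E_T^\star=\inf\{E_T:\ (\eta_t,\beta_t)_{t<T}\text{ is stable}\}.$$

For SGD this recovers a cap on the learning rate, because the top mode gives $E_{t+1}\ge\eta_t^2\sigma^2/m$.

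### 3.1 Optimal schedules and scaling laws

**Theorem 1 (Optimal stable momentum schedule).** *In the model of Section 2.1, for every fixed $\bar E>E_0$,*

$$E_T^\star=T^{-(a-1)/\max(a,\,b_*)+o(1)}.$$

*The lower bound holds for all stable real schedules and loses at most a power of $\log T$. The upper bound is attained with $\eta_t\ge0$ and $\beta_t\in[0,1]$.*

The lower bound follows from a statement about the whole loss curve, which needs no stability assumption.

**Theorem 2 (Speed limit).** *Take any real schedule, and let $\varepsilon_0\ge\dots\ge\varepsilon_T$ satisfy $E_t\le\varepsilon_t$. Put $R=1+\sum_t\varepsilon_t$ and $Z=2+T+R$. Then*

$$\tau(H)\le(\log Z)^C R^{\theta}\qquad\text{and}\qquad E_T\ge(\log Z)^{-C}R^{-(a-1)/b_*},$$

*where $C$ depends only on $a,b,\sigma,m$.*

Taking $\varepsilon_t=\bar E$ and using the first bound in (3) proves the lower bound in Theorem 1. Taking $\varepsilon_t=\max_sE_s$ gives the following.

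**Corollary (Faster rates need loss spikes).** *If a family of schedules has $E_T\le T^{-\zeta}$ with $\zeta>(a-1)/b_*$, then*

$$\max_{t\le T}E_t\ge T^{\zeta b_*/(a-1)-1-o(1)}.$$

Theorem 2 is proved in Appendix A. The upper bound in Theorem 1 is proved in Appendix B.

**Interpretation.** The schedule is assembled from *ramps*. A ramp first accumulates momentum with the weights frozen. It then releases the momentum over about $M$ updates of the form

$$w^{(j+1)}-w^{(j)}=\Big(1+\frac1j\Big)^2\big(w^{(j)}-w^{(j-1)}\big)+\Big(1+\frac1j\Big)\bar g^{(j)},$$

where $\bar g^{(j)}$ is an averaged gradient. The coefficient of the previous displacement exceeds one, so the friction is negative. Flat directions coast and take one long step of size $h$. Directions with $\lambda\gg M^{-2}$ oscillate and avoid most of that step.

With about $n$ samples, the oscillating directions stay under control up to $M\approx\sqrt n$. The coasting directions collect noise of order

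$$\frac{h^2}n\sum_{\lambda_k<M^{-2}}\lambda_k^2\asymp\frac{h^2}{n}M^{-4+2/b}.$$

This is bounded up to $h\approx\sqrt n\,M^{2-1/b}=n^\theta$.

The lower bound shows that both restrictions are forced. The one-step matrix of heavy ball has the same determinant in every eigendirection. The method therefore cannot contract phase-space area in sharp directions without also discarding momentum in flat ones.

### 3.2 Horizon-free schedules

Theorem 2 also applies when the loss must be small at every step.

**Theorem 3 (Optimal horizon-free schedule).** *Let $a'=\min(a,2b)$ and*

$$\zeta_{\rm free}=\frac{a'-1}{a'-1+b_*}.$$

*Among infinite schedules with $\eta_t\ge0$ and $\beta_t\in[0,1]$, one has $E_t\le t^{-\zeta_{\rm free}+o(1)}$, and none has $E_t=O(t^{-\zeta})$ with $\zeta>\zeta_{\rm free}$. If $a\le2b$, the impossibility holds for all real schedules.*

The saturation at $a=2b$ comes from noise that the first steps leave in flat directions. The proof is in Appendices A.5 and B.5.

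### 3.3 Comparison with benchmarks

| Method | Exponent $\zeta$ in $E_T\approx T^{-\zeta}$ | $(a,b)=(1.3,2.8)$ | $(3.5,5)$ |
|---|---|---|---|
| Tuned constant learning rate, with or without constant momentum [1, 5] | $\frac{a-1}{a-1+b}$ | 0.097 | 0.333 |
| Optimal stable learning rate schedule [1, 2] | $\frac{a-1}{\max(a,b)}$ | 0.107 | 0.500 |
| **Optimal horizon-free momentum** | $\frac{a'-1}{a'-1+b_*}$ | 0.124 | 0.412 |
| **Optimal stable momentum** | $\frac{a-1}{\max(a,b_*)}$ | 0.142 | 0.700 |
| Minimax rate | $\frac{a-1}{a}$ | 0.231 | 0.714 |

The last two columns evaluate the formulas at two hard-phase examples of [1]. Horizon-free momentum beats horizon-tuned stable SGD whenever $a-1<b-b_*$.

### 3.4 Joint optimization with the batch size

Suppose the batch sizes $m_t$ are also scheduled, with total sample budget $B$. A step with batch size $m_t$ is equivalent to $m_t$ single-sample steps, all but the last with frozen weights. Appendix A allows arbitrary coefficients in the momentum recursion, so it covers this case. The optimal stable exponent in $B$ is therefore still that of Theorem 1.

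Without momentum, stability gives $|\eta_t|\le C\sqrt{m_t}$. Hence $\tau(H)\le CB$, and (3) limits the exponent to $(a-1)/\max(a,b)$. Stable combinations of long steps and large batches thus cannot reproduce the gain from momentum.

## 4 Conclusions

Under a bound on the expected loss, optimal momentum scheduling replaces $b$ by $2b^2/(3b-1)$ in the scaling law. This confirms asymptotically that scheduled momentum helps in the hard phase, and identifies the part of that phase where stable heavy ball cannot reach the minimax exponent.

**Limitations and Future Directions.** We treat infinite width, Gaussian features, exact power laws and deterministic schedules. Stability refers to the expected loss at each step, not to individual runs. The $T^{o(1)}$ factor in the construction is large at practical horizons. We ran no experiments and do not claim that our schedule matches the finite-horizon numerical optimum of [1]. When polynomial spikes are allowed, we prove only the necessary condition in the Corollary.

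## Appendix A. Proof of the speed limit

Assume the hypotheses of Theorem 2 and put $\ell=\log Z$. Since $Z\ge4$, constants can be absorbed into powers of $Z$ or $\ell$. By (2),

$$\sum_k\sum_{s<t}\lambda_k^2\,q_{ts}(\lambda_k)^2\le C\varepsilon_t. \tag{4}$$

We turn this bound on the spectrum into a bound on $H_{ts}=q_{ts}(0)$.

### A.1 From the spectrum to the origin

**Lemma 2.** *Let $n\ge1$. Let $F$ be a real polynomial with*

$$|F((1+z)\lambda_k)|\le Z^{C_0}e^{n|z|}\qquad\text{for all }k\ge1\text{ and all complex }|z|\le2.$$

*Then, with $C$ depending only on $C_0$ and $b$,*

$$|F(0)|\le\ell^C\,n^{2-1/b}\Big(\sum_k\lambda_k^2F(\lambda_k)^2\Big)^{1/2}+\frac1Z.$$

*Proof.* The function $u=\log(|F|/Z^{C_0})$ is subharmonic. We first show that

$$u(\lambda)\le Cn|\lambda|^{1/2}\qquad\text{for }|\lambda|\le1. \tag{5}$$

Suppose $u\le Cn|\lambda|^\alpha$ on the unit disc for some $\alpha\in[0,1/2)$. The hypothesis with $k=1$ gives this for $\alpha=0$. Let $\delta=1/(2\lceil b\rceil+1)$.

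*Step 1: the gaps between eigenvalues.* Substitute $\lambda=\omega^{-b}$ with $\omega=X+iY$, so that the eigenvalues correspond to integers. Fix a large real $x$, and put $d=x/2$ and $\varrho=x^{-b}$. On the square $Q=\{|X-x|\le d,\ |Y|\le d\}$ we have $u\le Cnx^{-b\alpha}$. At points of $Q$ within $\varrho$ of an integer, the hypothesis gives $u\le Cn\varrho$.

Outside these small discs, $|\sin\pi\omega|\ge\varrho e^{|Y|}$. For $|Y|\le1/2$ this follows from $|\sin\pi\omega|\ge2\,\mathrm{dist}(\omega,\mathbb Z)$, and otherwise from $|\sin\pi\omega|\ge\sinh\pi|Y|$. So on $Q$ minus the discs, the function

$$\Phi(\omega)=\frac2d\log\frac{|\sin\pi\omega|}{\varrho}+\frac{(X-x)^2-Y^2}{d^2}$$

is harmonic and is at least $|Y|/d+(X-x)^2/d^2$. In particular it is nonnegative, and it is at least $1$ on $\partial Q$. The maximum principle gives $u\le Cn\varrho+Cnx^{-b\alpha}\Phi$ there.

Either $x$ lies in a small disc, or $\Phi(x)\le4b(\log x)/x$. Since $\delta\le1/(2b)$ and $\alpha+\delta<1$, both cases give

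$$u(\lambda)\le Cn\lambda^{\alpha+\delta}\qquad\text{for }\lambda\in[0,1].$$

Bounded values of $x$ are covered by $u\le2n$.

*Step 2: back to the disc.* Put $\alpha'=\alpha+\delta$. Work in the unit disc slit along $[0,1]$, with $\lambda=re^{i\phi}$ and $0<\phi<2\pi$. Consider the harmonic function

$$\begin{cases}r^{\alpha'}\cos(\alpha'(\phi-\pi))&\text{if }\alpha'<1/2,\\[2pt] C_1r^{1/2}\sin(\phi/2)-r^{\alpha'}\cos(\alpha'(\phi-\pi))&\text{if }1/2<\alpha'<1.\end{cases}$$

On the slit it equals $|\cos\pi\alpha'|\,r^{\alpha'}$. On the unit circle it is bounded below by a positive constant, provided $C_1$ is large. The maximum principle gives $u\le Cn|\lambda|^{\min(\alpha',1/2)}$. No multiple of $\delta$ equals $1/2$, so finitely many repetitions of Steps 1 and 2 prove (5).

*Step 3: Markov's inequality.* Let $D=\lceil C_2\ell\rceil$ and $r=n^{-2}(16bD^2)^{-b}$. By (5), $|F|\le CZ^{C_0}$ for $|\lambda|\le2r$. For large $C_2$, the Taylor polynomial $P$ of $F$ of degree $D$ is therefore within $1/(2Z)$ of $F$ on $[0,r]$.

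Let $A=\max_{[0,r]}|P|$, so that $A\ge|F(0)|$. Markov's inequality states that $|P'|\le2D^2A/r$ on $[0,r]$. Hence $|P|\ge A/2$ on a subinterval of length $r/(4D^2)$. The upper half of this subinterval lies above $r/(8D^2)$. The number of eigenvalues in it is at least

$$\frac{r^{-1/b}}{8bD^2}-1\ge\frac{r^{-1/b}}{16bD^2}.$$

Thus $\big(\sum_k\lambda_k^2F(\lambda_k)^2\big)^{1/2}\ge cD^{-3}r^{1-1/(2b)}(A-1/Z)$, which is the claim. ∎

### A.2 Normalization and polynomial bounds

We allow any recursion $v_t=\rho_tv_{t-1}+\gamma_tg_t$ with real coefficients. Let $W_{-1}=0$ and $W_t=|\rho_t|W_{t-1}+|\gamma_t|$. Replace $v_t$ by $v_t/W_t$ and $\eta_t$ by $\eta_tW_t$. When $W_t=0$, use $(\rho_t,\gamma_t,\eta_t)=(0,1,0)$ instead. The iterates $w_t$ are unchanged, so we may assume

$$|\rho_t|+|\gamma_t|=1,\qquad\rho_0=0.$$

Then $v_t=\sum_{s\le t}\pi_{ts}g_s$, where

$$\pi_{ts}=\gamma_s\prod_{s<r\le t}\rho_r,\qquad\sum_{s=i}^t|\pi_{ts}|=1-\prod_{r=i}^t|\rho_r|,\qquad H_{t+1,s}-H_{ts}=\eta_t\pi_{ts}. \tag{6}$$

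In a mode with eigenvalue $\lambda$, the state $(\Delta_t,v_{t-1})$ is multiplied at step $t$ by

$$A_t(\lambda)=\begin{pmatrix}1&-\eta_t\rho_t\\0&\rho_t\end{pmatrix}+\lambda f_te_1^\top,\qquad f_t=\gamma_t\begin{pmatrix}-\eta_t\\1\end{pmatrix},$$

and receives the noise $f_t\xi_t$. The key property is that $\det A_t(\lambda)=\rho_t$ for every $\lambda$. With $U_{ts}=A_{t-1}\cdots A_s$, we have $q_{ts}=-e_1^\top U_{t,s+1}f_s$.

We claim that, uniformly in $s$, $t$ and $k$,

$$|\eta_t|\le Z^C,\qquad\|U_{ts}(\lambda_k)\|\le Z^C. \tag{7}$$

Summing (4) over $t$ gives $\sum_k\|\lambda_kq(\lambda_k)\|_F^2\le CR$. Let $h=\|H\|_F$. Since $H=(I+\lambda H)q(\lambda)$, we have $\|q(\lambda_k)\|_F\ge h/2$ whenever $\lambda_kh\le1$. If $h\ge1$, summing over these $k$ gives $ch^{1/b}\le CR$. So $h\le Z^C$. By (6), $|\eta_t|=\sum_s|H_{t+1,s}-H_{ts}|\le Z^C$.

Next, start the noiseless dynamics at time $s$ from a unit state. Its sequence of positions, padded with zeros before $s$, equals $(I+\lambda_kH)^{-1}$ applied to the corresponding sequence for $\lambda=0$. The latter has entries at most $1+\sum_t|\eta_t|$. The matrix $(I+\lambda_kH)^{-1}=I-\lambda_kq(\lambda_k)$ has norm at most $Z^C$. So the positions are bounded by $Z^C$. The momenta are too, because $|v_r|\le\max(|v_{r-1}|,|\Delta_r|)$. This proves (7).

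### A.3 The area argument

For an interval of steps $I$, write $\varepsilon(I)=\sum_{r\in I}\varepsilon_r$ and $\rho(I)=\prod_{r\in I}|\rho_r|$.

**Lemma 3.** *Let $I=[s,t)$ satisfy $\varepsilon(I)\le1$ or $\rho(I)\ge1/2$. Then for all $k$ and all complex $|z|\le2$,*

$$\|U_{ts}((1+z)\lambda_k)\|\le Z^C\exp\Big(C|z|\sqrt{\ell\,(1+\varepsilon(I))}\Big).$$

*Proof.* Write $A_r=A_r(\lambda_k)$ and $\varphi_r=\lambda_kf_r$. The perturbed matrix is $A_r+z\varphi_re_1^\top$. Define a regularized noise covariance by

$$\Sigma_s=\delta I_2,\qquad\Sigma_{r+1}=A_r\Sigma_rA_r^\top+\varphi_r\varphi_r^\top+\delta I_2.$$

Take $\delta=Z^{-C_1}$ with $C_1$ large. By (7), all eigenvalues of $\Sigma_r$ lie in $[Z^{-C},Z^C]$. By (4) and (7),

$$y_r:=e_1^\top\Sigma_re_1\le C\varepsilon_r+1/Z,\qquad\text{so}\qquad\sum_{r\in I}y_r\le C(1+\varepsilon(I)).$$

For $x\in\mathbb C^2$, put $|x|_r^2=x^*\Sigma_r^{-1}x$. Then $|e_1^\top x|\le\sqrt{y_r}\,|x|_r$. The matrix $\Sigma_{r+1}^{-1/2}\,[A_r\Sigma_r^{1/2},\ \varphi_r]$ has norm at most one, so

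$$|A_rx+\mu\varphi_r|_{r+1}^2\le|x|_r^2+|\mu|^2\qquad\text{for all }\mu\in\mathbb C.$$

Let $\nu_r=|\varphi_r|_{r+1}^2$. Use this inequality once with $\mu=ze_1^\top x$, and once with $\mu=0$ together with the triangle inequality. We get

$$|(A_r+z\varphi_re_1^\top)x|_{r+1}\le|x|_r\,\min\Big\{\sqrt{1+|z|^2y_r},\ 1+|z|\sqrt{y_r\nu_r}\Big\}.$$

If $\varepsilon(I)\le1$, the first alternative bounds the total growth by a constant.

If $\rho(I)\ge1/2$, we use the determinant:

$$(1-\nu_r)\det\Sigma_{r+1}=\det(\Sigma_{r+1}-\varphi_r\varphi_r^\top)\ge\rho_r^2\det\Sigma_r.$$

Hence $\sum_{r\in I}\nu_r\le\log(4\det\Sigma_t/\det\Sigma_s)\le C\ell$. The second alternative and Cauchy–Schwarz bound the total growth by $\exp\big(C|z|\sqrt{\ell(1+\varepsilon(I))}\big)$.

In both cases, returning to the Euclidean norm costs a factor $Z^C$. ∎

### A.4 Proof of Theorem 2

Partition $[0,T)$ into blocks $I_j=[t_j,t_{j+1})$ with $t_0=0$. End each block as soon as both $\varepsilon(I_j)\ge1$ and $\rho(I_j)\le1/2$ hold, or when $T$ is reached. Beyond the last block, set $t_j=T$. There are at most $R$ blocks, so the numbers $R_j=1+\varepsilon(I_j\cup I_{j+1})$ satisfy $\sum_jR_j\le3R$.

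*Recent gradients.* Once the last step of a block is removed, every subinterval of the remainder satisfies the hypothesis of Lemma 3. By (7), a single step has norm at most $Z^C$ for $|\lambda|\le3$. So for $s\in I_j$ and $s<t\le t_{j+2}$, the polynomial $q_{ts}$ satisfies the hypothesis of Lemma 2 with $n=C\sqrt{\ell R_j}$.

Apply Lemma 2, sum over $s$, and use Cauchy–Schwarz with (4). For $t_j\le t\le t_{j+2}$,

$$\sum_{s\in I_j}|H_{ts}|\le\ell^CR_j^{1-1/(2b)}\sqrt{(t-t_j)\,\varepsilon_t}+1\le\ell^CR_j^\theta=:B_j. \tag{8}$$

Here $(t-t_j)\varepsilon_t\le R_j$ because $\varepsilon$ is nonincreasing.

*Older gradients.* Suppose $I_j$ is not the last block and $t_{j+1}\le t\le t_{j+2}$. By (6), there is a scalar $d_t$ such that

$$H_{ts}-H_{t_{j+1},s}=d_t\,\pi_{t_{j+1}-1,s}\qquad\text{for all }s<t_{j+1}.$$

The absolute values of these weights $\pi$ sum to $1$, and those with $s\in I_j$ sum to at least $1/2$. So (8) gives $|d_t|\le4B_j$. Adding the terms with $s\in I_{j+1}$,

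$$\sum_s|H_{ts}|\le\sum_s|H_{t_{j+1},s}|+4B_j+B_{j+1}.$$

Rows with $t\le t_1$ have absolute sum at most $B_0$. By induction, and since $\theta>1$,

$$\tau(H)\le5\sum_jB_j\le\ell^CR^\theta.$$

The bound on $E_T$ follows from (3). ∎

### A.5 The lower bound in Theorem 3

Suppose $E_t\le C(1+t)^{-\zeta}$ for all $t$. We may assume $0<\zeta<1$. Theorem 2 gives $\tau(H)\le T^{\theta(1-\zeta)+o(1)}$. By (3), $\zeta\le(1-\zeta)(a-1)/b_*$. This settles the case $a\le2b$ for all real schedules.

Now let $\eta_t\ge0$ and $\beta_t\in[0,1]$. Then $H_{ts}$ is nonnegative and nondecreasing in $t$. Since the loss tends to zero, some fixed $s$ has $H_{Ts}\ge c>0$ for all large $T$, with $c$ depending on the schedule. For $\lambda\tau(H)\le1/3$, the Neumann series gives $q_{Ts}(\lambda)\ge H_{Ts}/2$. The variance term in (2) then gives $E_T\ge c(1+\tau(H))^{-(2b-1)/b}$. So $\zeta\le(1-\zeta)(2b-1)/b_*$ as well, and hence $\zeta\le\zeta_{\rm free}$. ∎

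## Appendix B. Construction of the schedules

### B.1 Programs

A *program* is a finite schedule with $\eta_t\ge0$ and $\beta_t\in[0,1]$ whose first step has $\beta=1$, so that earlier momentum is discarded. At each time $t$ it has a *multiplier* $p(\lambda)=p_t(\lambda)$ and a *noise gain* $V(\lambda)=\lambda^2\sum_sq_{ts}(\lambda)^2$.

Suppose a program starts from mode losses $e_k=\lambda_k\langle\Delta_k^2\rangle$, and that $L_s\le\bar L$ at all of its earlier steps. As in Lemma 1, its current mode losses are at most

$$p(\lambda_k)^2e_k+2\bar L\,V(\lambda_k). \tag{9}$$

Running one program after another gives $p=p_2p_1$ and $V=p_2^2V_1+V_2$.

We describe programs through a buffer $P=\sum_sc_sg_s$ with positive weights, setting $W=\sum_sc_s$ and $v=P/W$. Adding $cg_t$ to the buffer corresponds to $\beta_t=c/(W+c)$. A subsequent move $w\leftarrow w+xP$ corresponds to $\eta_t=xW$, with $W$ updated. Let $\bar g[n]$ be the average of $\lceil n\rceil$ consecutive gradients collected with $w$ frozen.

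**Proposition 4.** *There is a nondecreasing function $\Xi=\Xi(N)=N^{o(1)}$ with the following property. For large $N$ and $1\le\tau\le(N/\Xi)^\theta$, some program of $N$ steps satisfies these bounds for $0<\lambda\le1$.*

1. *At its end, $|p|\le1$ and $V\le\Xi\min(1,\lambda\tau)^2/N$. If $\lambda\ge1/\tau$, then $|p|\le N^{-10}$.*
2. *At every time, $|p|\le\Xi$ and $\sum_kV(\lambda_k)\le\Xi\,\tau^{1/\theta}/N$.*

To prove it, let $d$ be a power of two with $\log d\asymp(\log N)^{1/3}$, and set

$$\kappa=d^2,\quad\Gamma=\kappa^{\log_2\kappa},\quad K=\lceil10\log_2N\rceil,\quad\tau_0=\big\lceil e^{(\log N)^{3/4}}\big\rceil,\quad\tau_l=\tau_0\kappa^l.$$

We use only levels with $\tau_l\le N^2$, so $l=O((\log N)^{2/3})$. Thus $\kappa$, $\Gamma$, $\tau_0$ and $(C\log N)^l$ are all $N^{o(1)}$. Moreover $\Gamma=\tau_0^{o(1)}$.

### B.2 The ramp

**Lemma 5.** *Let $l\ge1$, $h\in[\tau_{l-1},\tau_l]$ and $n\ge\tau_{l-1}^{1/\theta}$. There is a program $\mathrm{Ramp}_l(h,n)$ of at most $Cn\log N$ steps with the following properties at every time.*

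*(a) For $\lambda\le1/\tau_{l-1}$, we have $p=1-\lambda h'\big(1+O(\tau_0^{1/\theta-1})\big)$, where $0\le h'\le h$. At the end, $h'=h$.*

*(b) For $0<\lambda\le1$, we have $|p|\le1+C\lambda h$ and $V\le C(\lambda h)^2/n$.*

*(c) $\sum_k\big[p(\lambda_k)^2\min(1,\lambda_k\tau_l)^2+nV(\lambda_k)\big]\le C\kappa^2(\log N)\,\tau_{l-1}^{1/\theta}$.*

*Proof.* Put $M=\lfloor\tau_{l-1}^{1/(2\theta)}\rfloor$ and $J=\lceil M^{1/b}\rceil$. For large $N$ we have $J\le M/2$. Since $2\theta=3-1/b$, we also have $c\tau_{l-1}\le M^3/J\le\tau_{l-1}$. Hence there is $\alpha\in(0,C\kappa]$ with

$$h=\frac1J\sum_{j=J}^Mj\,(j-J+\alpha j),\qquad\text{and then}\qquad(1+\alpha)\frac{M^3}J\le Ch.$$

The program sets $P=(\alpha/J)\,\bar g[n]$. Then, for $j=J,\dots,M$, it performs

$$w\leftarrow w+j^2P,\qquad\text{and if }j<M,\quad P\leftarrow P+\frac{\bar g[n/j]}{j(j+1)}.$$

Since $n\ge M^2$, its length is at most $Cn\log N$.

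*Exact solution.* The noiseless dynamics in one mode are

$$\Delta_j=\Delta_{j-1}-j^2P_j,\qquad P_{j+1}=P_j+\frac{\lambda\Delta_j}{j(j+1)}.$$

With $y_j=jP_j$, they become

$$y_{j+1}-2y_j+y_{j-1}=-\lambda y_j,\qquad\Delta_j=\Delta_{j-1}-jy_j,\qquad\lambda\Delta_j=j(y_{j+1}-y_j)-y_j. \tag{10}$$

Write $\lambda=2-2\cos\phi$ with $0<\phi\le\pi/3$, and put

$$s_r=\frac{\sin r\phi}{\sin\phi},\qquad c_r=s_{r+1}-s_r=\frac{\cos((r+1/2)\phi)}{\cos(\phi/2)}.$$

Then $|s_r|\le\min(r,2/\sqrt\lambda)$, $|c_r|\le2$ and $c_{r+1}-c_r=-\lambda s_{r+1}$.

A unit impulse in the buffer, $(\Delta_{i-1},P_i)=(0,1)$, gives $y_j=s_{j-i}+ic_{j-i}$. So $|y_j|\le2j$ and $|y_{j+1}-y_j|\le2(1+i\sqrt\lambda)$. The last two identities in (10) give

$$|\lambda\Delta_j|\le CX_i,\qquad X_i:=\min\{\lambda M^3,\ M(1+i\sqrt\lambda)\}. \tag{11}$$

A unit initial position, $(\Delta_{J-1},P_J)=(1,0)$, gives $y_j=\lambda s_{j-J}/J$. In this case

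$$|\Delta_j|=|jc_{j-J}-s_{j-J}|/J\le CM/J.$$

*The multiplier.* The program starts from $(\Delta_{J-1},P_J)=(1,\alpha\lambda/J)$. After move $j$,

$$p=1-\frac\lambda J\sum_{r=J}^jr\big[s_{r-J}+\alpha(s_{r-J}+Jc_{r-J})\big].$$

This gives $|p|\le1+C\lambda h$. If $\lambda\le1/\tau_{l-1}$, then $\lambda M^2\le\tau_0^{1/\theta-1}$. For $r\le M$ we then have $s_r=r(1+O(\lambda M^2))$ and $c_r=1+O(\lambda M^2)$, which proves (a). Combining the two responses above also gives

$$|p|\le C\kappa M(J^{-1}+\sqrt\lambda). \tag{12}$$

*The noise gain.* The noise in each averaged gradient is an impulse in the buffer. By (11),

$$V\le\frac Cn\Big(\frac{\alpha^2X_J^2}{J^2}+\sum_{j=J}^{M-1}\frac{X_{j+1}^2}{j^3}\Big).$$

The first entry in the minimum defining $X_i$ gives $V\le C(\lambda h)^2/n$, completing (b). The second gives

$$nV\le C\kappa^2(\log N)\,M^2(J^{-2}+\lambda). \tag{13}$$

*The sum over modes.* For $k\le M^{2/b}$, use (12) and (13). Since $M^{2/b}\le J^2$ and $\sum_k\lambda_k<\infty$, these modes contribute at most $C\kappa^2(\log N)M^2$ to (c). By (b), each remaining mode contributes at most $C(\lambda_k\tau_l)^2$. Their total is at most $C\tau_l^2M^{-4+2/b}\le C\kappa^2M^2$. This proves (c). ∎

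### B.3 A Chebyshev cycle

Fix $l\ge1$. Call $\lambda\le1/\tau_l$ the *tail*, $1/\tau_l\le\lambda\le1/\tau_{l-1}$ the *band*, and $1/\tau_{l-1}\le\lambda\le1$ the *head*.

Let $x(\lambda)$ be the decreasing affine map of the band onto $[-1,1]$, so that $x_0=x(0)=(\kappa+1)/(\kappa-1)$. With $\mathsf T_d$ the Chebyshev polynomial, factor

$$\frac{\mathsf T_d(x(\lambda))}{\mathsf T_d(x_0)}=\prod_{i=1}^d(1-h_i\lambda).$$

Since $\mathsf T_d(x_0)\ge\frac12\big(\frac{d+1}{d-1}\big)^d>3$, this product has absolute value at most $1/3$ on the band.

All $h_i$ lie in $[\tau_{l-1},\tau_l]$. The $i$-th smallest root is at least $\sin^2\big(\frac{(2i-1)\pi}{4d}\big)/\tau_{l-1}\ge i^2/(4\tau_l)$. Therefore

$$\sum_i(h_i/\tau_l)^{s}\le C_s\qquad\text{for every }s>1/2. \tag{14}$$

To order the factors, start from $\mathsf T_d-\cos(\pi/2)$ and repeatedly apply

$$\mathsf T_{2r}-\cos\psi=2\big(\mathsf T_r-\cos(\psi/2)\big)\big(\mathsf T_r-\cos(\pi-\psi/2)\big).$$

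This produces a binary tree, whose leaves we list from left to right. Each node, normalized to equal $1$ at $\lambda=0$, is bounded on the band by $2/(x_0-1)\le\kappa$. A run of consecutive leaves is a union of at most $2\log_2d$ nodes. Its product is therefore bounded by $\Gamma$.

Now replace each factor by the final multiplier of a ramp of size $h_i$. By Lemma 5(a), this changes each factor on the band by at most $\epsilon=C\kappa\tau_0^{1/\theta-1}$. Expanding the product shows that any run changes by at most $\Gamma((1+\epsilon\Gamma)^d-1)=o(1)$. For large $N$ we conclude:

> **(C)** On the band, a full cycle of ramps has multiplier at most $1/2$ in absolute value. Any run of consecutive ramps from repeated cycles has multiplier at most $4\Gamma^2$ in absolute value.

### B.4 The recursion and proof of Proposition 4

For $\tau_l^{1/\theta}\le n\le N$, define the program $S_l(n)$ as follows.

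- $S_0(n)$ performs $K\tau_0$ updates $w\leftarrow w+\bar g[n]$.
- For $l\ge1$, put $n_i=n(h_i/\tau_l)^{1/\theta}$. Repeat $K$ times the cycle that runs $S_{l-1}(n_i)$ and then $\mathrm{Ramp}_l(h_i,n_i)$, for $i=1,\dots,d$ in the order of B.3. Finish with $S_{l-1}(n)$.

All calls are admissible because $n_i\ge n\kappa^{-1/\theta}\ge\tau_{l-1}^{1/\theta}$. For a large constant $C_1$, put

$$G_l=\tau_0(C_1\log N)^{l+1},\qquad D=16\Gamma^4\kappa^2,\qquad\Omega=C_1\kappa\Gamma^2.$$

We prove five claims by induction on $l$. For $l=0$ they follow from $p=(1-\lambda)^j$ and $V\le K\tau_0\lambda^2/n$.

**(i) The length is at most $G_ln$.** Since $1/\theta>1/2$, (14) gives $\sum_in_i\le Cn$. So the length is at most $CKG_{l-1}n\le G_ln$.

**(ii) At the end, $|p|\le1$, and $|p|\le N^{-10}$ for $\lambda\ge1/\tau_l$.** Every call to $S_{l-1}$ has final multiplier at most $1$ in absolute value. On the tail, so does every ramp, by Lemma 5(a). On the band, (C) gives $|p|\le2^{-K}\le N^{-10}$. On the head, the first call contributes at most $N^{-10}$. Each ramp contributes at most $N^3$ by Lemma 5(b), so a ramp and the following call together contribute at most $N^{-7}$.

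**(iii) At the end, $V\le G_l(\lambda\tau_l)^2/n$ on the tail, and $V\le DG_l/n$ elsewhere.** For $\lambda\le1/\tau_{l-1}$, the final noise gains of all calls and ramps sum to at most

$$CKG_{l-1}\lambda^2\Big(\sum_i\frac{h_i^2}{n_i}+\frac{\tau_{l-1}^2}n\Big)\le\frac{G_l(\lambda\tau_l)^2}n.$$

Here we used Lemma 5(b), the inequality $\tau_{l-1}\le h_i$, and (14) with $s=2-1/\theta$. Later pieces multiply each gain by at most $1$ on the tail, and by at most $16\Gamma^4$ on the band. Since $\lambda\tau_l\le\kappa$ on the band, the claim holds in both ranges.

On the head, the last call contributes at most $DG_{l-1}/n$. There are at most $N$ earlier pieces. Each has gain at most $N^5$, which is then multiplied by at most $N^{-14}$. Together they add at most $1/n$, so the claim holds there too.

Since $n_i\ge n/\kappa$, the same argument shows that at the end of *any* call to $S_{l-1}$ inside $S_l(n)$, the accumulated gain satisfies

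$$V\le\kappa DG_l\min(1,\lambda\tau_l)^2/n. \tag{15}$$

**(iv) At every time, $|p|\le1$ on the tail and $|p|\le\Omega$ everywhere.** Consider the start of a call or any time during a ramp. The accumulated multiplier is at most $1$ on the tail and on the head, as in (ii). On the band it is at most $4\Gamma^2(1+C\kappa)\le\Omega$. During a call, the induction hypothesis bounds the additional factor by $1$ on the tail and band, and by $\Omega$ on the head. This proves the claim.

**(v) At every time, $\sum_kV(\lambda_k)\le(l+1)\,\Omega^2Y\tau_l^{1/\theta}/n$, with one $Y=N^{o(1)}$ for all levels.** During a ramp, (15) and Lemma 5(c) give

$$\sum_kV(\lambda_k)\le C\kappa^3DG_l(\log N)\,\frac{\tau_l^{1/\theta}}n\le Y\frac{\tau_l^{1/\theta}}n,$$

where $Y$ is the value of the prefactor at the highest level. The next call multiplies this inherited gain by at most $\Omega^2$, by (iv). If that call has parameter $n'$, its own gain is at most $l\,\Omega^2Y\tau_{l-1}^{1/\theta}/n'$. Since $\tau_{l-1}^{1/\theta}/n'\le\tau_l^{1/\theta}/n$, the claim follows.

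To finish, take the smallest $l$ with $\tau_l\ge\tau$, so that $\tau_l\le\kappa\tau_0\tau\le N^2$. Run $S_l(N/G_l)$ and pad with steps of zero learning rate. The call is admissible once $\Xi\ge\kappa\tau_0G_l$. Claims (i)–(v) then give Proposition 4 for a sufficiently large $\Xi=N^{o(1)}$. ∎

### B.5 The upper bounds in Theorems 1 and 3

Put $\bar L=\sigma^2+E_0+1$. The bound (9) at time $t$ needs $L_s\le\bar L$ only for $s<t$. In both constructions below it yields $E_t\le E_0+o(1)$, so the condition holds at all times by induction.

**Initial stage.** Fix $\delta\in(0,1/4]$. Perform $\lfloor T^\delta\rfloor$ updates $w\leftarrow w+\bar g[\lfloor T^{1-\delta}/2\rfloor]$. This takes at most $T/2$ steps. Throughout, $|p|\le1$ and $V\le CT^{2\delta-1}\lambda^2$, so $E_t\le E_0+o(1)$. At the end of the stage, the excess loss is at most

$$CT^{-\delta(a-1)/b}+CT^{2\delta-1}\le T^{-c}.$$

**Theorem 1.** After the initial stage, apply Proposition 4 with $N=\lfloor T/2\rfloor$ and $\tau=T^{\min(b/a,\ \theta-\delta)}$, and then freeze the weights. During this program,

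$$E_t\le\Xi^2T^{-c}+2\bar L\,\Xi\,\tau^{1/\theta}/N=o(1).$$

So the schedule is stable for large $T$. At the end,

$$E_T\le\sum_{\lambda_k<1/\tau}k^{-a}+CT^{2\delta-1}+CN^{-20}+C\,\Xi\,\frac{\tau^{1/b}}N\le T^{2\delta+o(1)}\,\tau^{-(a-1)/b}.$$

The last step uses $\tau\le T^{b/a}$. Since $\delta$ is arbitrary, $E_T^\star\le T^{-(a-1)/\max(a,b_*)+o(1)}$. ∎

**Theorem 3.** Take a large integer $j_0$. Run the initial stage with $T=2^{j_0}$ and $\delta=1/4$, padded to $2^{j_0}$ steps. For each $N=2^j$ with $j\ge j_0$, apply Proposition 4 on the steps $[N,2N)$ with $\tau=N^{\theta(1-\zeta_{\rm free})}$. This choice gives

$$\frac{\tau^{1/b}}N\le\frac{\tau^{1/\theta}}N=\tau^{-(a'-1)/b}=N^{-\zeta_{\rm free}}.$$

At the end of this epoch, the modes with $\lambda_k\ge1/\tau$ contribute at most $CN^{-20}+C\,\Xi\tau^{1/b}/N$.

For the other modes, every completed stage has multiplier at most $1$ in absolute value. Summing the noise gains of these stages bounds the loss in mode $k$ by

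$$k^{-a}+N^{o(1)}\lambda_k^2\max(1,\tau^2/N).$$

The total excess loss at the end of the epoch is therefore at most

$$N^{o(1)}\Big(\tau^{-(a-1)/b}+\tau^{-(2b-1)/b}+\frac{\tau^{1/b}}N\Big)=N^{-\zeta_{\rm free}+o(1)},$$

uniformly in $j_0$.

Within an epoch, the excess loss is at most $\Xi^2$ times its starting value, plus $2\bar L\,\Xi N^{-\zeta_{\rm free}}$. For large $j_0$ this is $o(1)$ in every epoch, including the first, which closes the induction on $\bar L$. In all later epochs it gives $E_t\le t^{-\zeta_{\rm free}+o(1)}$. ∎
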